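\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newfloat{fexample}{thp}{lop}
\floatname{fexample}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\vecv}{\boldsymbol{v}}
\newcommand{\vecz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Ls}{L$^*$}

\begin{document}

\title{Competitiveness of the \Ls\ Estimator:\\ A Short Proof by Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sample often reveals only a lower bound on the quantity we want
to estimate. For monotone sampling schemes, Cohen's \Ls\ estimator turns
these lower bounds into an unbiased nonnegative estimate. Her main theorem
is that, on every input, the expected square of this estimate is at most
$4$ times the smallest possible for that input, and that the constant $4$
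is tight.

We give a short, self-contained proof. The \Ls\ estimate is the integral,
over thresholds $t$, of the inverse-probability estimate of whether the
quantity exceeds $t$. In this form it can be compared directly with any
competitor, using only an exchange of integrals and the Cauchy--Schwarz
inequality. No description of the optimal competitor is needed. The same
form also gives unbiasedness, tightness, and dominance over all monotone
estimators.
\end{abstract}

\section{Introduction}\label{intro:sec}

When a data set is replaced by a random sample, queries have to be answered
by estimators. Many queries are sums of nonnegative terms, one for each
item, and we would like the estimate of each term to be \emph{unbiased} and
\emph{nonnegative}. Usually no such estimator has the least variance on all
inputs at once. Cohen and Kaplan~\cite{CK13} therefore asked for one that is
\emph{$c$-competitive}: on each input, its expected square is at most $c$
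times that of any unbiased nonnegative estimator. For coordinated samples
they obtained $c=84$. Cohen~\cite{C14} obtained $c=4$ in the following more
general model.

\begin{quote}
Data $\vecv$ from a domain ${\bf V}$ and a uniform random \emph{seed}
$u\in(0,1]$ determine an \emph{outcome} $S(u,\vecv)$, which includes $u$.
Let $S^*(u,\vecv)=\{\vecz\in{\bf V} \mid S(u,\vecz)=S(u,\vecv)\}$. The scheme
is \emph{monotone} if $S^*(\rho,\vecv)\subseteq S^*(u,\vecv)$ whenever
$\rho\le u$. In a \emph{monotone estimation problem} we are given such a
scheme and a function $f:{\bf V}\to[0,\infty)$, and must estimate $f(\vecv)$
from the outcome.
\end{quote}

Fix the data $\vecv$. Its \emph{lower bound function} is
$\ell(u)=\inf\{f(\vecz)\mid \vecz\in S^*(u,\vecv)\}$, and Cohen's
\emph{\Ls\ estimate} at seed $\rho$ is
\begin{equation}\label{Ldef}
L(\rho)=\frac{\ell(\rho)}{\rho}-\int_\rho^1\frac{\ell(u)}{u^2}\,du\ .
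\end{equation}
She showed that the worst-case competitive ratio of this estimator is
exactly $4$ \cite[Theorem~4.1]{C14}.

Her proof of the upper bound has four steps. It first takes from~\cite{CK13}
the theorem that the best estimates for $\vecv$ are the negated slopes of the
lower convex hull of $\ell$. It then reduces to convex $\ell$, stating
without proof that passing to the hull can only increase the variance
of $L$. It next expresses $L$ through the derivative of $\ell$. Finally, it
proves the dual form of Hardy's inequality. The only other treatment we know
is the follow-up~\cite{C14b}, which takes the same route for a family of
estimators that includes \Ls\ and obtains a ratio of $27/8$ for another
member of the family. There, the comparison with the hull is a separate
and longer argument by discretization.

\subsection*{Contributions}

\noindent{\bf The ratio of 4:}
We prove Cohen's theorem for all monotone estimation problems
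(Theorem~\ref{main:thm}). Let $F=f(\vecv)$, and let $p_t$ be the probability
that the lower bound exceeds $t$. We show that $L$ is the integral over
$t<F$ of the estimate that equals $1/p_t$ on this event and $0$ elsewhere.
Any competitor $g$ must collect at least $F-t$ of its expectation on the
same event. Hence
\[
\E[L^2]\;=\;2\int_0^F\frac{F-t}{p_t}\,dt\;\le\;2\,\E[Lg]\ ,
\]
and Cauchy--Schwarz gives the ratio of $4$. The hull, the optimal estimates,
the reduction to the convex case, and Hardy's inequality are not used. Nor
is $\ell$ differentiated, so its jumps need no separate treatment.

\medskip
\noindent{\bf Monotone estimators:}
The equality above also shows that \Ls\ dominates every monotone estimator
(Theorem~\ref{mono:thm}), another result of~\cite{C14}. The separate assertion
in~\cite{C14} that no unbiased nonnegative estimator dominates \Ls\ can
fail on continuous domains (Example~\ref{inadm:ex}).

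\medskip
\noindent{\bf Earlier ideas:}
Inverse-probability estimates are due to Horvitz and Thompson~\cite{HT52}.
Applying them to the increments of a convergent sequence is the debiasing
method studied by McLeish~\cite{McL11} and by Rhee and Glynn~\cite{RG15}, and
our formula for $\E[L^2]$ is a continuous analogue of theirs. For smooth
$\ell$, the integral over thresholds is Cohen's derivative formula after the
substitution $t=\ell(u)$. Ending with Cauchy--Schwarz applied to a bound of
the form $\E[L^2]\le 2\E[Lg]$ is classical. It is how Cohen's proof ends (she
acknowledges Micha Sharir's help with that lemma), and it appears in proofs
of Hardy's inequality and of the Garsia--Neveu inequality for increasing
processes~\cite[Ch.~VI]{DM82}. The tight instances are Cohen's, rescaled.
Our contribution is the threshold-by-threshold comparison, which gives this
bound for arbitrary $\ell$ and an arbitrary competitor.

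\section{Preliminaries}\label{prelim:sec}

The elementary facts in this section are from~\cite{CK13,C14}. We include
their proofs.

\smallskip
\noindent{\bf Estimators.}
An estimator is a real function $\hat f$ of the outcome such that
$\hat f(u,\vecv)\equiv\hat f(S(u,\vecv))$ is measurable in $u$ for each $\vecv$.
Expectations are over the seed: $\E[g]=\int_0^1 g(u)\,du$. An estimator is
\emph{unbiased} if $\E[\hat f(\cdot,\vecv)]=f(\vecv)$ for all $\vecv$, and
\emph{monotone} if $\hat f(\cdot,\vecv)$ is non-increasing for all $\vecv$.

\smallskip
\noindent{\bf The lower bound function.}
Monotonicity of the scheme says that
\begin{equation}\label{consistent}
\vecz\in S^*(\rho,\vecv)\ \implies\ S(u,\vecz)=S(u,\vecv)\ \text{ for all } u\ge\rho\ .
\end{equation}
The outcome at seed $\rho$ thus determines $\ell$ on $[\rho,1]$, so
\eqref{Ldef} does define an estimator. The function $\ell$ is non-increasing
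and takes values in $[0,f(\vecv)]$.

\smallskip
\noindent{\bf Variance competitiveness.}
Call a measurable function $g\ge 0$ on $(0,1]$ \emph{feasible} for $\vecv$ if
\begin{equation}\label{feasible}
\int_0^1 g(u)\,du=f(\vecv)\qquad\text{and}\qquad
\int_\rho^1 g(u)\,du\le\ell(\rho)\ \text{ for all }\rho\in(0,1]\ .
\end{equation}
If $\hat f$ is unbiased and nonnegative, then $g=\hat f(\cdot,\vecv)$ is
feasible. Indeed, by \eqref{consistent}, every $\vecz\in S^*(\rho,\vecv)$
satisfies $\int_\rho^1 g(u)\,du=\int_\rho^1\hat f(u,\vecz)\,du\le f(\vecz)$.
Letting $\rho\to0$ in \eqref{feasible}, we see that such an estimator can
exist only if
\begin{equation}\label{limit}
\lim_{u\to0^+}\ell(u)=f(\vecv)\quad\text{for all data }\vecv\ .
\end{equation}
We assume \eqref{limit} from now on.

Let $\opt(\vecv)$ be the infimum of $\E[g^2]$ over feasible $g$. This is the
minimization that defines the \emph{$\vecv$-optimal estimates} in~\cite{C14}.
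One may instead take the infimum over unbiased nonnegative estimators. Our
proof covers both definitions, because the upper bound holds against every
feasible $g$ and the lower bound uses an actual estimator.

\section{The \Ls\ Estimator}\label{Lest:sec}

Fix $\vecv$ and let $F=\lim_{u\to0^+}\ell(u)=f(\vecv)$. For a threshold
$t\in[0,F)$, the set $A_t=\{u\mid \ell(u)>t\}$ is an interval $(0,p_t)$ or
$(0,p_t]$ with $p_t>0$. Define
\[
X_t=\frac{\one_{A_t}}{p_t}\qquad\text{and}\qquad
L_T=\int_0^T X_t\,dt\quad(0\le T\le F)\ .
\]
All exchanges of integrals in the proofs below involve nonnegative integrands.

\begin{lemma}\label{mix:lemma}
We have $L=L_F$, and for $0\le T\le F$,
\begin{equation}\label{moment}
\E[L_T^2]=2\int_0^T\frac{T-t}{p_t}\,dt\ .
\end{equation}
\end{lemma}
\begin{proof}
Put $\one_{A_t}$ in place of $\ell$ on the right side of \eqref{Ldef}. The
result is $1/\rho-\int_\rho^{p_t}u^{-2}du=1/p_t$ if $\rho\in A_t$, and $0$
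otherwise. So it is $X_t(\rho)$. Since $\ell=\int_0^F\one_{A_t}\,dt$,
integrating over $t$ gives $L=L_F$.

For $t\le s$ we have $A_s\subseteq A_t$, so $\E[X_tX_s]=1/p_t$. Substituting
this in $\E[L_T^2]=2\int_0^T\!\int_t^T\E[X_tX_s]\,ds\,dt$ gives \eqref{moment}.
\end{proof}

Each $X_t$ is nonnegative and non-increasing, and has expectation $1$.
The \Ls\ estimator is therefore nonnegative, monotone, and unbiased.

\begin{theorem}[Cohen~\cite{C14}]\label{main:thm}
For every monotone estimation problem satisfying \eqref{limit} and all data
$\vecv$, we have $\E[L^2]\le4\,\opt(\vecv)$. Over all such problems and data with
$0<\opt(\vecv)<\infty$,
\[
\sup\ \frac{\E[L^2]}{\opt(\vecv)}=4\ .
\]
\end{theorem}

We first show that the supremum is at least $4$. Take ${\bf V}=[0,1]$ and
$f(v)=1-v^q$, where $1/2<q\le1$. The outcome reveals $v$ if $u\le v$, and
otherwise reveals only that $v<u$. For the data $v=0$ we have
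$\ell(u)=1-u^q$ and $p_t=(1-t)^{1/q}$, so by \eqref{moment},
\[
\E[L^2]=2\int_0^1(1-t)^{1-1/q}\,dt=\frac{2q}{2q-1}\ .
\]
Now consider the estimator that returns $0$ when $v$ is revealed and
$qu^{q-1}$ otherwise. It is unbiased, since $\int_v^1qu^{q-1}du=1-v^q$, and its
expected square on $v=0$ is $q^2/(2q-1)$. The ratio is thus at least $2/q$,
which tends to $4$ as $q\to1/2$.

The upper bound is the next lemma.

\begin{lemma}\label{upper:lemma}
If $g$ is feasible for $\vecv$, then $\E[L^2]\le4\,\E[g^2]$.
\end{lemma}
\begin{proof}
If $F=0$ then $L=0$, so assume $F>0$ and let $t\in[0,F)$. Every seed
$\rho>p_t$ satisfies $\int_\rho^1 g(u)\,du\le\ell(\rho)\le t$. Hence
$\int_{p_t}^1g(u)\,du\le t$, which also holds trivially when $p_t=1$. As
$\E[g]=F$, we get
\[
\E[X_t\,g]=\frac1{p_t}\int_0^{p_t}g(u)\,du\ \ge\ \frac{F-t}{p_t}\ .
\]
For $T<F$, combining this with \eqref{moment} and Cauchy--Schwarz gives
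\[
\E[L_T^2]\ \le\ 2\int_0^T\E[X_t\,g]\,dt\ =\ 2\,\E[L_T\,g]\ \le\
2\sqrt{\E[L_T^2]\;\E[g^2]}\ .
\]
Since $L_T\le T/p_T$, the left side is finite, and so
$\E[L_T^2]\le4\,\E[g^2]$. Let $T$ increase to $F$ and apply monotone convergence.
\end{proof}

This completes the proof of Theorem~\ref{main:thm}.

We turn to monotone competitors. Lemma~\ref{mix:lemma} used only that $\ell$
is nonnegative and non-increasing with a finite limit $F$ at $0$, so we may
apply it to any such function.

\begin{theorem}[Cohen~\cite{C14}]\label{mono:thm}
Let $\hat f$ be unbiased, nonnegative, and monotone, and let
$h=\hat f(\cdot,\vecv)$. Then $\E[L^2]\le\E[h^2]$. If the two sides are finite
and equal, then $h=L$ almost everywhere.
\end{theorem}
\begin{proof}
Let $M(\rho)=\int_\rho^1h(u)\,du$ and
\[
k(\rho)=\rho h(\rho)+M(\rho)=\int_0^1\min\{h(u),h(\rho)\}\,du\ .
\]
The last expression shows that $k$ is non-increasing. For
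$\vecz\in S^*(\rho,\vecv)$, the estimate $\hat f(u,\vecz)$ equals $h(u)$ when
$u\ge\rho$ and is at least $h(\rho)$ when $u<\rho$, so $k(\rho)\le f(\vecz)$.
Thus $M\le k\le\ell$, and $k$ has limit $F$ at $0$.

The function $M(u)/u$ is absolutely continuous on $[\rho,1]$, with derivative
$-k(u)/u^2$ almost everywhere. Hence $\int_\rho^1k(u)u^{-2}du=M(\rho)/\rho$,
and formula \eqref{Ldef} applied to $k$ returns $h$. Let $r_t$ be the
length of $\{u\mid k(u)>t\}$. Since $r_t\le p_t$, Lemma~\ref{mix:lemma} gives
\[
\E[h^2]=2\int_0^F\frac{F-t}{r_t}\,dt\ \ge\ 2\int_0^F\frac{F-t}{p_t}\,dt=\E[L^2]\ .
\]
If both sides are finite and equal, then $r_t=p_t$ for almost all $t$. The
threshold integrals for $h$ and $L$ then agree almost everywhere.
\end{proof}

In particular, \Ls\ dominates the Horvitz--Thompson estimator whenever the
latter applies, since that estimator is monotone.

An unbiased nonnegative estimator is \emph{admissible} if no other one has at
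most its variance on all data and smaller variance on some data. By
Theorem~\ref{mono:thm}, when \Ls\ has finite variances it is the only monotone
estimator, up to null sets, that can be admissible. Theorem~4.2
of~\cite{C14} also states that it is admissible. Example~\ref{inadm:ex} shows
that this can fail when non-monotone competitors are allowed.
Theorem~\ref{main:thm} is not affected.

\begin{fexample}[H]
\small
Take the instance above with $q=1$. For data $v$ we have $F=1-v$,
$p_t=1-t$, and $L(u)=-\ln\max\{u,v\}$. Define a function of the outcome by
\[
D(u)=\begin{cases}(1-u)(3u-1)&\text{if } u>v,\\ -(1-v)^2&\text{if } u\le v.\end{cases}
\]
For $\rho\ge v$ we have $\int_\rho^1D(u)\,du=\rho(1-\rho)^2$. This gives
$\E[D]=0$ and $\E[X_tD]=-t^2$, and hence $\E[LD]=-F^3/3$. Since $|3u-1|\le2$, we
also have $\E[D^2]\le\frac43F^3+vF^4\le2F^3$. The estimator $L+D/6$ is unbiased,
and it is nonnegative because $L(u)\ge1-\max\{u,v\}\ge-D(u)$. For every $v<1$,
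\[
\E[(L+D/6)^2]-\E[L^2]\ \le\ -\frac{F^3}{9}+\frac{F^3}{18}\ <\ 0\ .
\]
For $v=1$ both estimators are identically $0$.
\caption{A non-monotone estimator that dominates \Ls}\label{inadm:ex}
\end{fexample}

\section{Conclusion}\label{conclu:sec}

Written as an integral over thresholds, the \Ls\ estimator has an explicit
expected square that can be compared directly with any competitor. The
argument uses the fact that each $X_t$ is constant on its support. The
estimators of~\cite{C14b} with better ratios do not have this property. It
would be interesting to find an equally short analysis of them, and to see
whether it narrows the range of $1.44$ to $27/8$ reported there for the best
ratio attainable on all monotone estimation problems.

{\small
\begin{thebibliography}{9}

\bibitem{C14}
E.~Cohen.
\newblock Estimation for monotone sampling: Competitiveness and customization.
\newblock In {\em PODC}. ACM, 2014.
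\newblock Theorem numbers refer to the full version, arXiv:1212.0243.

\bibitem{C14b}
E.~Cohen.
\newblock Variance competitiveness for monotone estimation: Tightening the bounds.
\newblock arXiv:1406.6490, 2014.

\bibitem{CK13}
E.~Cohen and H.~Kaplan.
\newblock What you can do with coordinated samples.
\newblock In {\em RANDOM}, 2013.
\newblock Full version: arXiv:1206.5637.

\bibitem{DM82}
C.~Dellacherie and P.-A. Meyer.
\newblock {\em Probabilities and Potential B: Theory of Martingales}.
\newblock North-Holland, 1982.

\bibitem{HT52}
D.~G. Horvitz and D.~J. Thompson.
\newblock A generalization of sampling without replacement from a finite universe.
\newblock {\em J. Amer. Statist. Assoc.}, 47(260):663--685, 1952.

\bibitem{McL11}
D.~McLeish.
\newblock A general method for debiasing a Monte Carlo estimator.
\newblock {\em Monte Carlo Methods Appl.}, 17(4):301--315, 2011.
\newblock arXiv:1005.2228.

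\bibitem{RG15}
C.-H. Rhee and P.~W. Glynn.
\newblock Unbiased estimation with square root convergence for SDE models.
\newblock {\em Operations Research}, 63(5):1026--1043, 2015.

\end{thebibliography}
}

\end{document}
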